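# Self-Damped ADMM for Decentralized Weakly Convex Optimization and the Limits of Predetermined Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized minimization of a sum of nonsmooth weakly convex functions. We change one step of the alternating direction method of multipliers (ADMM): each edge damps its auxiliary variable by a gain computed from its own residual and the iteration counter. The penalty is fixed, and its threshold depends only on the weak convexity modulus and the node degrees. If the sum is coercive and the local functions grow at most quadratically, the agents reach consensus and every cluster point is stationary. If the functions are also semialgebraic, the local iterates converge. The convergence is linear under two local error bounds, which hold for all piecewise linear-quadratic objectives.

We then show that this feedback cannot be replaced by a schedule. Consider any method that combines proximal and gradient evaluations linearly, with predetermined time-varying scalar coefficients and unlimited memory. Suppose it never diverges exponentially on planar weakly convex quadratics with a strongly convex sum. Then its linear rate $r(a)$ on a test quadratic of curvature $a$ has $r(a)/a^2$ integrable at zero, a restriction that our method escapes. If it is also stable on convex-concave quadratic tests, as ADMM is under every penalty schedule, then $r(a)=0$ for almost every $a$.

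## I. Introduction

Networks of sensors and computing devices often have to fit a common model while each device keeps its own data. ADMM is attractive for this task because it needs no decaying step size and converges linearly on smooth strongly convex problems [2]. Many robust estimation problems, however, have local losses that are only weakly convex and are not differentiable. Distributed subgradient methods apply to them, but their linear rate needs sharpness, a good initial point and a tuned decay factor [3]. The standard analyses of nonconvex ADMM need a block with a Lipschitz gradient [4], [5].

Mirzaeifard, Venkategowda, Jung and Werner [1] sought a decentralized ADMM whose parameters depend only on the weak convexity modulus and the degrees. Building on [6], they proposed the Moreau envelope ADMM (MADM). Their argument bounds the change of the multipliers by the change of the auxiliary variables [1, Lemma 2], and this bound does not hold. For two agents with $f_{1,2}(y)=\frac12(y\pm1)^2$ and zero initialization, the auxiliary variables stay at zero by symmetry, while the multipliers move at every iteration.

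Other work follows three routes.

- **Fixed, problem-dependent parameters.** Zhang and Luo [7] use a small constant damping factor for smooth objectives with polyhedral constraints. Lin, Yang, Chen and Ma [8] prove convergence of nonsmooth ADMM for sufficiently large penalties under graph subtransversality. They also show that it can fail under Hölder versions of that condition. A weakly convex cycle of Douglas–Rachford splitting is given in [9].
- **Increasing penalties or vanishing steps.** These give stationarity under weak assumptions [10], [11].
- **Two loops.** ADMM is applied to a sequence of convexified problems [12].

This paper asks whether one method can be both convergent on irregular problems and linearly convergent on regular ones, without being told which case it faces. Theorem 1 gives such a method. It has one loop and a fixed penalty, and it exchanges the same messages as ADMM. We assume either coercivity with at most quadratic growth, or bounded iterates as in [1].

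Theorem 2 shows why the method has to react to its residuals. It concerns all linear methods with predetermined scalar coefficients, including momentum, restarts, inner loops of prescribed length and random activation of agents. If such a method converges on weakly convex quadratics with a strongly convex sum, it cannot match the rate of our method on flat convex quadratics. If it is also stable on convex-concave tests, it loses linear convergence on almost every convex test quadratic. By comparison, the impossibility theorem of [13] concerns stationary splittings for monotone operators, and the counterexamples in [8], [9] concern particular algorithms.

Several ingredients are borrowed. Our potential function is a variant of the one in [7], our first error bound is the condition of [8], and the finite-length argument follows [19]. Comparing a signal with an adaptively chosen exponential is an idea from adaptive control [15]. Describing predetermined methods by polynomials is standard [14], and the integral in Theorem 2 is a logarithmic integral of classical type [22].

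***Mathematical Notations:*** Norms are Euclidean unless marked, and $[L]=\{1,\dots,L\}$. We write $\mathrm{Prox}_f(w;\gamma)=\arg\min_y\{f(y)+\|y-w\|^2/(2\gamma)\}$. The letter $C$ denotes positive constants that may change between occurrences. They may depend on the problem, the method and the initialization, but not on the iteration index $k$.

## II. Problem Formulation

Agents $1,\dots,L$ are the vertices of an undirected graph with edge set $\mathcal E$. Let $E=|\mathcal E|$, and let $n_i$ be the degree of agent $i$. Agent $i$ holds $f_i:\mathbb R^N\to\mathbb R$, and the common problem is
$$
\min_y\;F(y)=\sum_{i=1}^L f_i(y). \tag{1}
$$

**Definition 1.** A function $f$ is *$\rho$-weakly convex* if $\tilde f=f+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential is $\partial f(y)=\partial\tilde f(y)-\rho y$. A point $y$ is *stationary* for (1) if $0\in\partial F(y)=\sum_i\partial f_i(y)$.

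Let $x=(x_1,\dots,x_L)$ collect the local copies. For an edge $e=\{i,j\}$ with $i<j$, put
$$
(Sx)_e=\tfrac12(x_i+x_j),\qquad (Ax)_e=\tfrac12(x_i-x_j).
$$
The operator $D=S^{\rm T}S+A^{\rm T}A$ multiplies $x_i$ by $n_i/2$. We write $\|x\|_D^2=\|Sx\|^2+\|Ax\|^2$. On a connected graph, consensus means $Ax=0$.

Give each edge an auxiliary variable $\beta_e$, and impose $x_i=\beta_e$ and $x_j=\beta_e$ with penalty $c$ and multipliers $\pm cu_e$. The augmented Lagrangian, divided by $2c$, is
$$
\mathcal L(x,\beta,u)=\varphi(x)+\langle u,Ax\rangle+\tfrac12\|Ax\|^2+\tfrac12\|Sx-\beta\|^2, \tag{2}
$$
where $\varphi(x)=\frac1{2c}\sum_i f_i(x_i)$. Decentralized ADMM minimizes (2) over $x$, replaces $\beta$ by $Sx$, and adds $Ax$ to $u$.

## III. Self-Damped ADMM

As in the auxiliary step of MADM, we move $\beta$ only part of the way to its target. The fraction is now chosen by each edge. For $t>0$, define
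$$
\Lambda(t)=\log(3+1/t),\qquad h(t)=1/\Lambda(t),
$$
$$
\eta_k(t)=\min\Big\{h\big(\Lambda(t)/k\big),\;k^{-7/8}t^{-1/2}\Big\}, \tag{3}
$$
and set $\eta_k(0)=1$.

If $t$ is the current residual, then $\Lambda(t)/k$ estimates the linear rate achieved so far. The first term of (3) lowers the gain when this estimate is small. The second term limits the motion of $\beta$, and becomes inactive once the residual decays geometrically.

> **Algorithm 1: Self-damped ADMM**
>
> Choose $c>0$ and any $\beta^1,u^1$. For $e=\{i,j\}$ with $i<j$, put $\chi_{ie}=1$ and $\chi_{je}=-1$. For $k=1,2,\dots$:
>
> 1. Each agent computes and sends to its neighbors
> $$x_i^k=\mathrm{Prox}_{f_i}\Big(\frac1{n_i}\sum_{e\ni i}(\beta_e^k-\chi_{ie}u_e^k);\ \frac1{cn_i}\Big).$$
> 2. Both endpoints of each edge compute
> $$d_e^k=\tfrac12(x_i^k+x_j^k)-\beta_e^k,\qquad v_e^k=\tfrac12(x_i^k-x_j^k),\qquad s_e^k=\eta_k(\|d_e^k\|)\,d_e^k.$$
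> 3. They set $\beta_e^{k+1}=\beta_e^k+s_e^k$ and $u_e^{k+1}=u_e^k+v_e^k$.

With $\eta_k\equiv1$, this is decentralized ADMM.

We record some properties of (3). We have $\Lambda>1$ and
$$
-\frac{t\Lambda'(t)}{\Lambda(t)}=\frac1{(3t+1)\Lambda(t)}\in(0,1).
$$
Hence $h(t)$ and $t\Lambda(t)$ are increasing and tend to zero as $t\downarrow0$. Also $0<\eta_k\le1$, and the chain rule shows that $t\eta_k(t)$ is nondecreasing. In particular, an edge with the largest $\|d_e^k\|$ also has the largest $\|s_e^k\|$. Together with $\|d^k_e\|\ge k^{7/4}\|s^k_e\|^2$, this gives
$$
\|s^k\|^2\le\langle s^k,d^k\rangle,\qquad
\|s^k\|\|d^k\|\le E\langle s^k,d^k\rangle,\qquad
k^{7/4}\|s^k\|^3\le \sqrt E\,\langle s^k,d^k\rangle. \tag{4}
$$

## IV. Convergence Proof

**Assumption 1.** The graph is connected and $L\ge2$. Each $f_i$ is $\rho$-weakly convex, and $cn_i>2\rho$.

**Assumption 2.** One of the following holds.

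- (i) $F$ is coercive, and $f_i(y)\le C(1+\|y\|^2)$ for all $i$ and $y$.
- (ii) The sequence $(x^k,\beta^k)$ is bounded.

The next assumption is used only for the linear rate. Call $(x,g)$ a *subgradient pair* if $g\in\partial\varphi(x)$. Call it a *KKT pair* if, in addition, $Ax=0$ and $\sum_i g_i=0$.

**Assumption 3.** Both of the following hold.

- (i) Near each KKT pair, every subgradient pair $(x,g)$ is within distance $C\|Ax\|$ of a subgradient pair $(x',g')$ with $Ax'=0$.
- (ii) Near each stationary point $y^*$, we have $F(y)-F(y^*)\le C\,\mathrm{dist}(0,\partial F(y))^2$.

Algorithm 1 uses none of the constants in Assumptions 2 and 3. Assumption 1 is in force throughout this section.

A function is *piecewise linear-quadratic* (PLQ) if finitely many polyhedra cover $\mathbb R^N$ and it is a polynomial of degree at most two on each.

**Lemma 1.** *Assumption 3 holds if all $f_i$ are PLQ. It also holds if $F$ is strongly convex and all but at most one of the $f_i$ have locally Lipschitz gradients.*

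*Proof.* In the second case, (ii) is standard. For (i), move every $x_i$ to the copy held by the exceptional agent and keep that agent's subgradient.

In the PLQ case, the graphs of $\partial\varphi$ and $\partial F$ are finite unions of polyhedra [16, Prop. 12.30]. Robinson's theorem [17] states that a multifunction $\Sigma$ with such a graph satisfies $\Sigma(b)\subset\Sigma(0)+C\|b\|\mathbb B$ for small $b$, where $\mathbb B$ is the unit ball. Applying it to $b\mapsto\{(x,g):g\in\partial\varphi(x),\ Ax=b\}$ gives (i).

Stationary points $y,y'$ satisfy $|F(y)-F(y')|\le\frac{L\rho}2\|y-y'\|^2$. Thus $F$ is constant on each of the finitely many polyhedra that form the stationary set. If $y$ is close to $y^*$, a stationary point $y'$ nearest to $y$ therefore has $F(y')=F(y^*)$. For small $b\in\partial F(y)$, Robinson's theorem gives $\|y-y'\|\le C\|b\|$, so
$$
F(y)-F(y^*)\le\|b\|\|y-y'\|+\tfrac{L\rho}2\|y-y'\|^2\le C\|b\|^2.
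$$
For $b$ bounded away from zero, (ii) follows from continuity of $F$. ∎

We now construct the potential. Let
$$
\sigma=1-\max_i\frac{\rho}{cn_i}>\frac12,\qquad \delta=1-\frac1{2\sigma}>0.
$$
The function $\psi=\varphi+\frac12\|\cdot\|_D^2$ is $\sigma$-strongly convex in $\|\cdot\|_D$. For $w=(\beta,u)$, define
$$
q(w)=\min_x\mathcal L(x,w),\qquad M(\beta)=\min_{Ax=0}\mathcal L(x,w).
$$
Denote the respective minimizers by $x=x(w)$ and $\hat x=(\hat y,\dots,\hat y)$. Put
$$
d=Sx-\beta,\qquad v=Ax,\qquad \varepsilon=S(x-\hat x).
$$

We have $q(w)=\frac12\|\beta\|^2-\psi^*(S^{\rm T}\beta-A^{\rm T}u)$, and $x\mapsto(Sx,-Ax)$ is an isometry for $\|\cdot\|_D$. Hence $\frac12\|\beta\|^2-q$ is convex with a $1/\sigma$-Lipschitz gradient. Restricting $\psi$ to $\ker A$ gives the same conclusion for $\frac12\|\beta\|^2-M$. The gradients are
$$
\nabla q=(-d,v),\qquad \nabla M=\beta-S\hat x=\varepsilon-d. \tag{5}
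$$
The definition of $M$ and its optimality condition give
$$
2M=\frac{F(\hat y)}c+\|\nabla M\|^2,\qquad 2c\sum_e(\nabla M)_e\in\partial F(\hat y). \tag{6}
$$
The duality gap and the potential are
$$
\Gamma=M-q\ge0,\qquad \Phi=2M+\Gamma.
$$
An index $k$ denotes evaluation at $w^k$. We measure progress by $G_k=\langle s^k,d^k\rangle+\|v^k\|^2$.

Optimality of $x(w)$ means that
$$
g:=S^{\rm T}\beta-A^{\rm T}u-Dx\in\partial\varphi(x). \tag{7}
$$
The problem defining $M$ has a finite convex objective and linear constraints. It therefore has a multiplier $\hat u$ with $x(\beta,\hat u)=\hat x$. Let $\hat g\in\partial\varphi(\hat x)$ be given by (7) at $(\beta,\hat u)$, and set $\Theta=\|g-\hat g\|+\|x-\hat x\|$.

**Lemma 2.** *For every $w$,*
$$
\|\varepsilon\|^2\le\|x-\hat x\|_D^2\le4\Gamma\le C\Theta\|v\|. \tag{8}
$$
*Under Assumption 3(i), we also have $\Gamma\le C\|v\|^2$ whenever $(x,g)$ is close enough to a given KKT pair.*

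*Proof.* Strong convexity gives $\Gamma=\mathcal L(\hat x,w)-\mathcal L(x,w)\ge\frac\sigma2\|x-\hat x\|_D^2$. Concavity of $q$ in $u$ gives $\Gamma\le\langle\hat u-u,v\rangle$. Since $v$ lies in the range of $A$, this is at most $C\|A^{\rm T}(\hat u-u)\|\|v\|$. By (7), $A^{\rm T}(\hat u-u)=g-\hat g+D(x-\hat x)$. This proves (8).

For the last claim, take $(x',g')$ from Assumption 3(i) and define
$$
\zeta=D^{-1}(g'-g)+x'-x,\qquad w'=w+(S\zeta,-A\zeta).
$$
By (7), $x(w')=x'$. As $Ax'=0$, we get $\Gamma(w')=0$, so $w'$ minimizes $\Gamma$. The gradient of $\Gamma$ is Lipschitz, and hence $\Gamma(w)\le C\|w-w'\|^2\le C\|v\|^2$. ∎

**Lemma 3.** *The iterates satisfy*
$$
\Phi_{k+1}\le\Phi_k-\delta G_k+3\|\varepsilon^k\|\|s^k\|, \tag{9}
$$
$$
3\|\varepsilon^k\|\|s^k\|\le\tfrac\delta2G_k+C\Theta_k^{6/5}k^{-7/5}. \tag{10}
$$
*Inequality (9) holds for any edge gains in $[0,1]$.*

*Proof.* We drop the index $k$. The convexity and smoothness properties above give
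$$
M(\beta+s)-M(\beta)\le\langle\varepsilon-d,s\rangle+\tfrac12\|s\|^2,
$$
$$
q(w)-q(w+(s,v))\le\langle d,s\rangle-\|v\|^2+\tfrac1{2\sigma}(\|s\|^2+\|v\|^2)-\tfrac12\|s\|^2.
$$
Since $\Phi=3M-q$, its increment is at most
$$
3\langle\varepsilon,s\rangle-2\langle d,s\rangle+(2-\delta)\|s\|^2-\delta\|v\|^2.
$$
Now $\|s\|^2\le\langle s,d\rangle$ gives (9).

By (8) and Young's inequality, $3\|\varepsilon\|\|s\|\le\frac\delta2\|v\|^2+C\Theta^{2/3}\|s\|^{4/3}$. By (4), the last term is at most $C\langle s,d\rangle^{4/9}\Theta^{2/3}k^{-7/9}$. Young's inequality with exponents $9/4$ and $9/5$ gives (10). ∎

**Lemma 4.** *Under Assumption 2, the sequences $x^k$, $w^k$ and $\Theta_k$ are bounded.*

*Proof.* Suppose (i) holds, and add a constant so that $\min F=0$. A convex function with at most quadratic growth has subgradients with at most linear growth. Thus $\Theta\le C(1+\|x\|+\|\hat x\|)$.

Let $B_k=1+\max_{j\le k}\Phi_j$. By (5), (6) and (8), each of $\|\nabla M(\beta^k)\|$, $\|x^k-\hat x^k\|$ and $\|d^k\|$ is at most $CB_k^{1/2}$. By (3), $\|s^k\|\le Ck^{-7/8}B_k^{1/4}$. Summation gives $\|\beta^k\|\le Ck^{1/8}B_k^{1/4}$, and therefore $\Theta_k\le Ck^{1/8}B_k^{1/2}$. Lemma 3 yields
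$$
B_{k+1}\le B_k+Ck^{3/20-7/5}B_k^{3/5}\le(1+Ck^{-5/4})B_k.
$$
So $B_k$ is bounded. By (6) and coercivity, $\hat y^k$ is bounded, and then so are $\beta^k$ and $x^k$. Thus (i) implies (ii).

Under (ii), $\hat x^k$ is bounded because it is a Lipschitz function of $\beta^k$. Subgradients are locally bounded, so $\Theta_k$ is bounded. By (7), so is $A^{\rm T}u^k$. Finally, $u^k-u^1$ lies in the range of $A$, on which $A^{\rm T}$ is injective. ∎

The next lemma shows that the gain (3) does not decay so quickly that it destroys a linear rate.

**Lemma 5.** *Let $\kappa\in(0,1]$, and let $\omega_\kappa>0$ solve $\omega\Lambda(\omega)=\kappa$. Suppose $\tau_k\ge0$ and $\tau_{k+1}\le(1-\kappa\eta_k(\tau_k))\tau_k$ for all large $k$. Then*
$$
\limsup_k k^{-1}\log\tau_k\le-\omega_\kappa.
$$

*Proof.* We may assume $\tau_k>0$. Put $\pi_k=k^{7/8}\sqrt{\tau_k}$ and $h_k=1/\log(3+k)$. Then $\eta_k(\tau_k)\ge\min\{h_k,1/\pi_k\}$.

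If $\pi_k>1/h_k$ for all large $k$, then $\sqrt{\tau_{k+1}}\le\sqrt{\tau_k}-\frac\kappa2k^{-7/8}$ for all large $k$, which is impossible. Hence $\pi_k\le1/h_k$ for some arbitrarily large $k$. At such an index,
$$
\pi_{k+1}\le(1+1/k)(1-\kappa h_k/2)\pi_k\le(1-\kappa h_k/4)\pi_k.
$$
So the inequality $\pi_k\le1/h_k$ persists, and $\pi_k\to0$. The minimum in (3) is therefore eventually attained by its first term. For large $k$, the numbers $\ell_k=\log(1/\tau_k)$ are positive and satisfy
$$
\ell_{k+1}\ge\ell_k+\kappa h(\ell_k/k).
$$

Fix $0<\omega<\omega_\kappa$ and let $\nu=\kappa/(\omega\Lambda(\omega))>1$. Then $\kappa h(t)\ge\nu t$ on $(0,\omega]$. While $\ell_k<\omega k$, we have $\ell_{k+1}\ge(1+\nu/k)\ell_k$. This cannot continue forever, since it forces growth of order $k^\nu$. Once $\ell_k\ge\omega k$, the next increment is at least $\kappa h(\omega)>\omega$, so this inequality persists. Letting $\omega\uparrow\omega_\kappa$ completes the proof. ∎

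**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties.*

*(a) The iterates are bounded, $x_i^k-x_j^k\to0$ for all $i,j$, and every cluster point of $x_i^k$ is stationary.*

*(b) If the $f_i$ are semialgebraic, all $x_i^k$ converge to one stationary point.*

*(c) If Assumption 3 holds, there are a stationary point $y^*$ and $\omega_0>0$ such that $\|x_i^k-y^*\|\le C\exp(-\omega_0k)$ for all $i$ and $k$.*

*Proof.* (a) By Lemmas 3 and 4,
$$
\Phi_{k+1}\le\Phi_k-\tfrac\delta2G_k+Ck^{-7/5}. \tag{11}
$$
Since $\Phi_k$ is bounded, it converges to some $\Phi_\infty$, and $\sum_kG_k<\infty$. Thus $v^k\to0$. By (8), $\Gamma_k\to0$ and $\varepsilon^k\to0$.

If $\|d^k\|$ were eventually bounded away from zero, (3) would give $G_k\ge k^{-7/8}/C$, which is not summable. Hence $\liminf_k\|\nabla M(\beta^k)\|=0$ by (5).

Suppose that $\|\nabla M(\beta^k)\|\ge2\alpha>0$ infinitely often. Then this norm passes from at least $2\alpha$ to below $\alpha$ infinitely often. During each late passage, $\|d^k\|\ge\alpha/2$. The steps $\|s^k\|$ of the passage sum to at least $\alpha/C$, because $\nabla M$ is Lipschitz. This contradicts $\sum_k\|s^k\|\|d^k\|\le E\sum_kG_k<\infty$. Hence $d^k\to0$.

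By (7), $g^k=-S^{\rm T}d^k-A^{\rm T}(u^k+v^k)$. The blocks of any vector in the range of $A^{\rm T}$ sum to zero, and $\partial\varphi$ has a closed graph. So every cluster point of $(x^k,g^k)$ is a KKT pair, which proves (a). By (6), all the corresponding stationary points have $F=c\Phi_\infty$.

(b) Put $W_k=\Phi_k-\Phi_\infty+C'\sum_{j\ge k}j^{-7/5}$. For large $C'$, (11) gives
$$
W_k-W_{k+1}\ge\tfrac\delta2(G_k+k^{-7/5}).
$$
Thus $W_k$ decreases strictly to zero. Since $\nabla\Phi=(3\varepsilon-2d,-v)$, inequalities (4) and (10) give
$$
\|s^k\|\big(\|\nabla\Phi(w^k)\|+\|d^k\|\big)\le C(W_k-W_{k+1}). \tag{12}
$$

The function $\Phi$ is $C^1$ and semialgebraic. By the Łojasiewicz gradient inequality [18], each $w^*$ has a neighborhood on which $|\Phi-\Phi(w^*)|^\vartheta\le C\|\nabla\Phi\|$ for some $\vartheta<1$. The cluster set of $w^k$ is compact, and $\Phi=\Phi_\infty$ on it. A finite cover gives one exponent $\vartheta\in[3/4,1)$ such that, for large $k$,
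$$
W_k^\vartheta\le C\big(\|\nabla\Phi(w^k)\|+k^{-3/10}\big).
$$
If $\|d^k\|\ge k^{-3/10}$, then (12) and concavity give
$$
\|s^k\|\le CW_k^{-\vartheta}(W_k-W_{k+1})\le C\big(W_k^{1-\vartheta}-W_{k+1}^{1-\vartheta}\big).
$$
Otherwise (3) gives $\|s^k\|\le Ck^{-7/8-3/20}=Ck^{-41/40}$. Both bounds are summable, so $\beta^k$ converges. Since $Sx^k-\beta^k\to0$ and $Ax^k\to0$, part (b) follows.

(c) Cover the compact cluster sets by finitely many neighborhoods from Assumption 3. For large $k$, Lemma 2, (5) and (6) give
$$
\|\varepsilon^k\|^2\le4\Gamma_k\le C\|v^k\|^2,\qquad
\Phi_k-\Phi_\infty\le C(\|d^k\|^2+\|v^k\|^2). \tag{13}
$$
In particular, $3\|\varepsilon^k\|\|s^k\|\le\frac\delta2\|v^k\|^2+C_1\|s^k\|^2$ for some $C_1$.

Choose $\omega>0$ with $C_1h(\omega)\le\delta/2$. For large $k$, each edge with $d_e^k\ne0$ is in one of two cases:

- If $\Lambda(\|d_e^k\|)\le\omega k$, its gain is at most $h(\omega)$. Then $C_1\|s_e^k\|^2\le\frac\delta2\langle s_e^k,d_e^k\rangle$.
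- Otherwise, $\|s_e^k\|\le\|d_e^k\|\le2\exp(-\omega k)$.

Therefore (9) gives $\Phi_{k+1}\le\Phi_k-\frac\delta2G_k+C\exp(-2\omega k)$. Put $V_k=\Phi_k-\Phi_\infty+C'\exp(-2\omega k)$. For large $C'$ and $k$,
$$
V_k-V_{k+1}\ge\tfrac\delta2\big(G_k+\exp(-2\omega k)\big), \tag{14}
$$
so $V_k$ eventually decreases to zero.

Let $t_k=\max\{\max_e\|d_e^k\|,\ \|v^k\|,\ \exp(-\omega k)\}$. The right side of (14) is at least $\frac\delta2t_k^2\eta_k(t_k)$. By (13), $V_k\le C_2t_k^2$ for some $C_2\ge1$. Set $\tau_k=(V_k/C_2)^{1/2}\le t_k$. Since $t^2\eta_k(t)$ is nondecreasing,
$$
\tau_{k+1}^2\le\Big(1-\frac\delta{2C_2}\eta_k(\tau_k)\Big)\tau_k^2.
$$
Lemma 5 with $\kappa=\delta/(4C_2)$ shows that $V_k$ decays geometrically. Finally, $\|w^{k+1}-w^k\|^2\le G_k\le2V_k/\delta$, and $x(w)$ is Lipschitz. This proves (c). ∎

**Remark.** The robust phase retrieval losses $f_i(y)=|\langle a_i,y\rangle^2-b_i^2|$ used in [1] are PLQ and $2\|a_i\|^2$-weakly convex. Their sum is coercive when the $a_i$ span $\mathbb R^N$. In that case, under Assumption 1, Algorithm 1 converges linearly to a stationary point from every initialization and for arbitrary observations. The limit need not be the true signal.

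## V. Limits of Predetermined Schedules

Fix $\rho>0$ and a connected network with $L\ge2$.

**Definition 2.** A *predetermined method* starts at the origin and computes, for $k=1,2,\dots$,
$$
y^k=\mathcal O_k\Big(\sum_{l<k}\alpha_{kl}y^l\Big),\qquad \tilde x^k=\sum_{l\le k}\alpha'_{kl}y^l.
$$
Here $\mathcal O_k$ is either $\nabla f_{i_k}$, or $\mathrm{Prox}_{f_{i_k}}(\cdot\,;\gamma_k)$ with $0<\gamma_k<1/\rho$. The vector $\tilde x^k$ is the estimate after $k$ calls. The real coefficients, agents, steps and types of call are arbitrary, but do not depend on the $f_i$.

The bound on $\gamma_k$ makes the proximal steps well defined on the weakly convex class. Memory, communication and the size of the coefficients are unrestricted. For algorithms that work in rounds, we count $L$ calls per round and use the latest iterate of agent 1 as the estimate.

We test these methods in $\mathbb R^2$ on the fields $x\mapsto H_i(x-x^\star)$, where $x^\star=(1,0)$. Define the growth exponent
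$$
U=\limsup_{k\to\infty}k^{-1}\log\|\tilde x^k-x^\star\|.
$$
Linear convergence means $U<0$. Any convergent or bounded sequence of estimates has $U\le0$. We use two families of tests.

- The family $\mathcal W$ has symmetric $H_i\succ-\rho I$ with $\sum_iH_i\succ0$. These are weakly convex quadratics with a strongly convex sum.
- The problem $\mathcal T(a)$ has $H_i=n_ia$, where $a\in\mathbb C$ acts by multiplication on $\mathbb R^2=\mathbb C$. We write $U(a)$ for its exponent.

For real $a>0$, every function in $\mathcal T(a)$ is a strongly convex quadratic, and we call $r(a)=-U(a)$ the *rate*. For $\operatorname{Re}a\ge0$, the fields are the saddle operators of convex-concave quadratics. As usual for such operators, a gradient call evaluates the field, and a proximal call evaluates its resolvent $x\mapsto x^\star+(I+\gamma H_i)^{-1}(x-x^\star)$.

Consider two stability properties:

- **(W)** $U\le0$ on every problem in $\mathcal W$.
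- **(M)** $U(a)\le0$ whenever $\operatorname{Re}a\ge0$.

Any method that converges for sums of maximal monotone operators with a zero has property (M).

Put $a_0=\rho/(2\max_in_i)$, and let $p_k(a)=1-\tilde x^k$ be the error on $\mathcal T(a)$. Induction on $k$ gives
$$
p_k(a)=\frac{P_k(a)}{\prod_{l\le k}(1+\gamma_ln_{i_l}a)},\qquad p_k(0)=1, \tag{15}
$$
where $P_k$ is a real polynomial of degree at most $k$, and $\gamma_l=0$ for gradient calls. In particular, $p_k$ is holomorphic on $\operatorname{Re}a>-2a_0$, and $U(0)=0$ and $U(\bar a)=U(a)$.

We use the Remez inequality [20, Thm. 5.1.1] in the following form. If a real polynomial $P$ of degree at most $k$ has $|P|\le1$ on a subset of $[0,1]$ of measure at least $1-\epsilon>0$, then
$$
\max_{[0,1]}|P|\le\Big(\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\Big)^k. \tag{16}
$$

The key step is that (W), which involves only strongly convex sums, also constrains the method on concave problems.

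**Lemma 6.** *Property (W) implies $U(a)\le0$ for all $a\in[-a_0,0)$.*

*Proof.* Fix such an $a$ and an integer $K>2\rho L$. With $\xi_\theta=(\sin\theta,\cos\theta)^{\rm T}$, define
$$
H_1=n_1aI+K\xi_0\xi_0^{\rm T},\qquad H_2=n_2aI+K\xi_\theta\xi_\theta^{\rm T},\qquad H_i=n_iaI\quad(i>2).
$$
Each $H_i\succeq-\frac\rho2I$. Let $\theta\in[0,\pi/2]$ and $t=\sin^2\theta$. The smallest eigenvalue of the sum is
$$
a\sum_in_i+K(1-\cos\theta)\ge\tfrac12(Kt-\rho L).
$$
So the problem belongs to $\mathcal W$ when $t>\rho L/K$.

The matrix $H_2$ and all its resolvents are linear combinations of $I$ and $\xi_\theta\xi_\theta^{\rm T}$, with coefficients independent of $\theta$. Hence the first coordinate of $x^\star-\tilde x^k$ is a trigonometric polynomial in $2\theta$ of degree at most $k$. Reflection of the second coordinate shows that it is even in $\theta$. It is therefore a polynomial $R_k(t)$ of degree at most $k$. At $\theta=0$ the coordinates decouple, so $R_k(0)=p_k(a)$ for every $K$.

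Fix $\alpha>0$. By (W), the sets
$$
\{t\in[0,1]:|R_k(t)|\le m\exp(\alpha k)\text{ for all }k\},\qquad m=1,2,\dots,
$$
increase to a set containing $(\rho L/K,1]$. One of them has measure at least $1-\epsilon$, where $\epsilon=2\rho L/K$. Inequality (16) at $t=0$ gives
$$
U(a)\le\alpha+\log\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}.
$$
Now let $\alpha\to0$ and $K\to\infty$. ∎

**Lemma 7.** *Assume (W). Let $\Omega$ be a disc, half-disc or quarter-disc contained in $\{\operatorname{Re}a\ge-a_0\}$, and let $\mu_z$ be its harmonic measure at $z\in\Omega$. Then $U$ is bounded above on $\overline\Omega$, and*
$$
U(z)\le\int_{\partial\Omega}U\,d\mu_z. \tag{17}
$$

*Proof.* We have $\mathcal T(a)\in\mathcal W$ for $a>0$. Thus, for some $m$, the inequalities $|p_k|\le m\exp(k)$ hold for all $k$ on a subset of $[0,1]$ of positive measure. By (15) and (16), $|P_k|\le C^k$ on $[0,1]$. Expanding $P_k$ in Chebyshev polynomials extends this bound, with a larger $C$, to any fixed bounded subset of $\mathbb C$.

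Each factor in the denominator of (15) has modulus at least $1/2$ on $\overline\Omega$. So the subharmonic functions $k^{-1}\log|p_k|$ are uniformly bounded above there. Each of them satisfies (17); see [21, Ch. 4]. Fatou's lemma passes the inequality to their upper limit. ∎

**Theorem 2.**

*(a) Every predetermined method with property (W) satisfies*
$$
\int_0^{a_0/2}\frac{r(a)}{a^2}\,da<\infty. \tag{18}
$$

*(b) Every predetermined method with properties (W) and (M) has $r(a)=0$ for almost every $a>0$.*

*(c) Algorithm 1, started at zero with $cn_i>2\rho$ for all $i$, has properties (W) and (M). It converges linearly on every problem in $\mathcal W$, and its integral (18) is infinite.*

*For a random schedule drawn independently of the problem, (a) and (b) hold almost surely, provided the assumed bounds on $U$ hold almost surely for each fixed test problem.*

*Proof.* For (a) and (b), rescale $a$ so that $a_0=1$. We use the harmonic measure of the upper unit half-disc at $z$, obtained by reflection. Its density at a point $t$ of the diameter is
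$$
\frac{\operatorname{Im}z}\pi\Big(\frac1{|z-t|^2}-\frac1{|1-tz|^2}\Big). \tag{19}
$$
Its density at a point $\zeta$ of the arc is
$$
\frac{2(1-|z|^2)\operatorname{Im}z\,\operatorname{Im}\zeta}{\pi|\zeta-z|^2|\zeta-\bar z|^2}. \tag{20}
$$
For $|z|\le1/2$, (20) lies between two positive constant multiples of $\operatorname{Im}z\operatorname{Im}\zeta$. Also, (17) on a small disc gives
$$
0=U(0)\le\frac1{2\pi}\int_0^{2\pi}U(\epsilon\exp(\mathrm i\phi))\,d\phi. \tag{21}
$$

(a) By (W) and Lemma 6, $U\le0$ on $[-1,1]$. For $\operatorname{Im}z>0$ and $|z|\le1/2$, Lemma 7 gives
$$
U(z)\le C\operatorname{Im}z-\frac{\operatorname{Im}z}\pi\int_0^1r(t)\Big(\frac1{|z-t|^2}-\frac1{|1-tz|^2}\Big)dt.
$$
Insert this in (21), using $U(\bar z)=U(z)$, and divide by $\epsilon$. The integrand is nonnegative, so Fatou's lemma as $\epsilon\to0$ gives $\int_0^1r(t)(t^{-2}-1)\,dt\le\pi C$. This implies (18).

(b) Suppose that $U<0$ on a subset of $(0,\infty)$ of positive measure. Apply (17) to a quarter-disc of large integer radius in the first quadrant. On its boundary $U\le0$ by (M), and its harmonic measure is equivalent to arc length. Thus $U<0$ inside it. By symmetry, $U<0$ almost everywhere on the right half of the unit circle.

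Next apply (17) to the right unit half-disc. On its diameter $U\le0$ by (M). Formula (20), rotated, gives $b>0$ such that
$$
U(z)\le-b\operatorname{Re}z\qquad(\operatorname{Re}z>0,\ |z|\le1/2).
$$

Finally, consider the two left unit quarter-discs. On their straight sides $U\le0$, by (M) and Lemma 6. The map $z\mapsto z^2$ sends each of them to a half-disc, so by (20) the harmonic measure of its arc is $O(|z|^2)$. Hence $U(z)\le C|z|^2$ in both.

The average in (21) is therefore at most $-b\epsilon/\pi+C\epsilon^2$. This is negative for small $\epsilon$, a contradiction.

For a random schedule, note where the hypotheses were used. They are needed only for almost every $(a,t)$ in Lemma 6, for each integer $K$, and at almost every point of countably many fixed lines and arcs. By Fubini's theorem, almost every realization meets these requirements.

(c) Problems in $\mathcal W$ satisfy Assumptions 2(i) and 3, so Theorem 1 gives linear convergence.

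On $\mathcal T(a)$, all agents have the same iterate and $u^k=0$. Put $b=a/(c+a)$. On every edge,
$$
x_i^k-x^\star=(1-b)(\beta_e^k-x^\star),\qquad d_e^k=-b(\beta_e^k-x^\star),
$$
$$
d_e^{k+1}=\big(1-b\,\eta_k(|d_e^k|)\big)d_e^k.
$$
Let $\operatorname{Re}a\ge0$ and $a\ne0$. Then $\kappa=1-|1-b|>0$, and $|1-b\eta|\le1-\kappa\eta$ for $\eta\in[0,1]$. Lemma 5 gives $U(a)\le-\omega_\kappa/L<0$. Since $U(0)=0$, property (M) holds.

For real $a\downarrow0$, we have $\kappa=a/(c+a)$ and $\omega_\kappa\sim\kappa/\log(1/\kappa)$. Therefore
$$
r(a)\ge\frac{(1-o(1))\,a}{Lc\log(1/a)},
$$
and the integral (18) diverges. ∎

**Corollary 1.** *Consider the following methods, started at zero, with predetermined parameters common to all edges and proximal steps below $1/\rho$:*

- *(i) Algorithm 1 with (3) replaced by any gains $\eta_k\in[0,2]$, and with any penalties $c_k$. This includes decentralized ADMM under every penalty schedule.*
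- *(ii) MADM [1] with parameters $\rho_{\lambda,k},\rho_{\beta,k}>0$ and $\eta_k\in(0,2)$, whose logarithms have total variation $o(k)$ over the first $k$ rounds.*

*Each such method either has $U>0$ on some problem in $\mathcal W$, or fails to converge linearly on $\mathcal T(a)$ for almost every $a>0$.*

*Proof.* By Theorem 2(b), it suffices to verify (M). In case (i), the multipliers stay at zero. Each round multiplies $\beta_e-x^\star$ by $1-\eta_ka/(c_k+a)$, which has modulus at most one when $\operatorname{Re}a\ge0$.

In case (ii), translate $x^\star$ to zero. MADM has edge variables $z_e,\beta_e,\lambda_e^i,\lambda_e^j$. Write $+$ for updated values and $\Delta$ for increments. Its updates imply
$$
H_ix_i^+=-\sum_{e\ni i}(\lambda_e^{i+}+\rho_\lambda\Delta z_e),\qquad x_i^+=z_e^++\Delta\lambda_e^i/\rho_\lambda,
$$
$$
\lambda_e^{i+}+\lambda_e^{j+}=\rho_\beta(z_e^+-\beta_e),\qquad \Delta\beta_e=\eta(z_e^+-\beta_e).
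$$
Completing a square gives
$$
\langle\lambda_e^{i+}+\rho_\lambda\Delta z_e,\,x_i^+\rangle\ge\langle\lambda_e^{i+},z_e^+\rangle+\frac{\Delta\|\lambda_e^i\|^2}{2\rho_\lambda}+\frac{\rho_\lambda}2\Delta\|z_e\|^2.
$$
Since $\eta\le2$, we also have $\langle z_e^+-\beta_e,z_e^+\rangle\ge\Delta\|\beta_e\|^2/(2\eta)$. Sum these inequalities and use $\langle H_ix_i^+,x_i^+\rangle\ge0$. It follows that one round does not increase
$$
\sum_e\Big(\frac{\|\lambda_e^i\|^2+\|\lambda_e^j\|^2}{2\rho_\lambda}+\rho_\lambda\|z_e\|^2+\frac{\rho_\beta}{2\eta}\|\beta_e\|^2\Big),
$$
evaluated with that round's parameters. Over $k$ rounds, the parameter changes multiply this quantity by at most $\exp(o(k))$. Its weights and their reciprocals are also at most $\exp(o(k))$. So the iterates grow subexponentially, which is (M). ∎

**Remark.** Theorem 2(b) is sharp on these tests in two respects.

First, every subexponential rate is attainable. Fix $c$ as in Assumption 1, and use predetermined gains in $(0,1]$ with $\eta_k\to0$ and $\sum_k\eta_k=\infty$. On $\mathcal W$, the bounds (13) hold globally with $\min\Phi$ in place of $\Phi_\infty$, so (9) gives convergence. Property (M) holds as above. The error on $\mathcal T(a)$ for $a>0$ is at most $\exp(-\frac a{c+a}\sum_{j<k}\eta_j)$ after $k$ rounds.

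Second, (M) cannot simply be omitted. On quadratic problems, the predetermined iteration
$$
w^+=w-\tfrac19\big[\nabla q(\nabla q(w))-\nabla q(0)\big]
$$
is gradient descent on the convex quadratic $\frac12\|\nabla q\|^2$. Since $\|\nabla^2q\|<3$, it converges linearly on $\mathcal W$. We do not know whether convergence on all nonquadratic weakly convex problems could replace (M). Part (a) does not need (M).

## VI. Conclusions

An edge-local gain makes fixed-penalty decentralized ADMM approach stationarity on coercive weakly convex problems whose local functions grow at most quadratically. With the same parameters, the local iterates converge on semialgebraic problems, and converge linearly under the error bounds of Assumption 3. The constants in the linear rate depend on the problem, and we claim no improvement in worst-case complexity.

No predetermined linear method with scalar coefficients can reproduce this behavior. Convergence on weakly convex quadratics with a strongly convex sum already imposes the integral restriction (18). Together with stability on convex-concave tests, it excludes linear convergence for almost every test curvature.

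## References

[1] R. Mirzaeifard, N. K. D. Venkategowda, A. Jung, and S. Werner, "Moreau envelope ADMM for decentralized weakly convex optimization," arXiv:2308.16752, 2023.

[2] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, 2014.

[3] S. Chen, A. Garcia, and S. Shahrampour, "On distributed nonconvex optimization: Projected subgradient method for weakly convex problems in networks," *IEEE Trans. Autom. Control*, 2022.

[4] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, 2016.

[5] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *J. Sci. Comput.*, 2019.

[6] J. Zeng, W. Yin, and D.-X. Zhou, "Moreau envelope augmented Lagrangian method for nonconvex optimization with linear constraints," *J. Sci. Comput.*, 2022.

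[7] J. Zhang and Z.-Q. Luo, "A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization," *SIAM J. Optim.*, 2020.

[8] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172, 2026.

[9] A. Calcan, J. Collard, A. De Marchi, and S. B. Lindstrom, "Resolvent Moreau identities without monotonicity: Theory and applications to Gabay duality, Douglas–Rachford and ADMM," arXiv:2605.18158, 2026.

[10] G. Yuan, "ADMM for nonconvex optimization under minimal continuity assumption," arXiv:2405.03233, 2024.

[11] F. Atenas and M. Solodov, "Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity," arXiv:2611.35197, 2026.

[12] X. Du, S. Wu, K. H. Johansson, and A. I. Rikos, "CADMM-Prox: A bi-level consensus ADMM for non-smooth non-convex distributed consensus optimization," arXiv:2607.17495, 2026.

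[13] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Math. Program.*, 2020.

[14] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," in *Proc. ICML*, 2016.

[15] A. Ilchmann and D. H. Owens, "Adaptive stabilization with exponential decay," *Systems Control Lett.*, 1990.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[17] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Program. Study*, vol. 14, 1981.

[18] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, 1998.

[19] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, 2013.

[20] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

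[21] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[22] P. Koosis, *The Logarithmic Integral I*. Cambridge Univ. Press, 1988.
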